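# Iterative Decoding of Turbo Codes Over the Complex Field: The Best Possible Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much iteration can reduce the noise in Xia's least squared error decoder for turbo codes over the complex field. The channel noise is white with power $1$, and the component codes have orthonormal parity rows, as Xia's optimal high rate codes do. One iteration cannot bring the decoded noise mean power below $1/3$. We show that its infimum after $l$ iterations in a fixed order, over all block lengths, all numbers and choices of such components, and all interleavers, is
$$\frac{\ln l+O(1)}{12\,l}.$$
The lower bound is a trace inequality for arbitrary matrix contractions. The rate of the matching code tends to zero, as it must, and is asymptotically within a factor $\pi^2/4$ of the largest rate compatible with its noise power. If every component is the single parity check code with $K$ inputs and equal coefficients, the infimum has order $1/K+(1+\ln l)/l$. The fixed order is essential: with these components, two iterations in two different orders can reach $O(1/K)$. The last two constructions use very many components.

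## 1 Introduction

Turbo codes [1] combine interleaved parallel codes with a decoder that visits them repeatedly. To isolate the effect of the repetition, Xia [2] defined turbo codes over the complex field. Each component decoder solves a least squared error (LSE) problem and passes its estimate to the next. Assuming that interleaving makes the decoded noise independent of the parity noise at every step, he found that the noise power with two high rate components decreases to one third of its initial value. He also suggested extending the analysis to more components.

For two high rate components this conclusion cannot hold. The decoder is linear and unbiased, so the Gauss–Markov theorem bounds its relative noise power below by the code rate, which exceeds $1/3$. This rate bound is standard for linear analog codes [3]. It leaves open the question behind [2]: if the code and the interleavers are designed as well as possible, what can $l$ iterations gain over one?

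An intuitive answer is the following. The same parity noise enters in every iteration. If one iteration multiplies the error by $-t$, with $t$ slightly below $1$, successive copies of this noise nearly cancel and leave power about $(1-t)/6$. Meanwhile, the noise in the systematic symbols decays only as $t^{2l}$. Balancing the two gives $(\ln l)/(12l)$. An actual iteration matrix need not be normal, however, and its eigenvalues do not determine the noise power.

Our main result is that no iteration matrix does better, apart from a term $O(1/l)$, and that a turbo code meets this bound. Here the components have orthonormal parity rows, their number is unrestricted, and their decoding order is fixed. The best gain of $l$ iterations over one is therefore asymptotic to $4l/\ln l$. We also show that permutation interleavers alone give this gain to many copies of a sufficiently long single parity check code. If the decoding order may change, two iterations already give an unbounded gain.

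Iterative LSE decoding of analog product codes, with other update rules, was studied in [4, 5]. The decoder of [2] is the cyclic block Kaczmarz method with relaxation $1/2$. For the Kaczmarz method on a given system, the limit of small relaxation is treated in [6], the propagation of white noise in [7], and the exact mean squared error under random row selection in [8]. We know of no earlier optimization over all systems for a prescribed number of sweeps.

Our constructions use the old idea of dragging a vector by slowly rotating projections; see [9] for its quantum version, [10] for products of projections, and [11] for equally spaced rows in incremental methods. That a change of order between passes can cancel error terms is known for stochastic gradient methods [12].

Section 2 gives the exact noise power, and Section 3 proves the lower bound. Section 4 constructs the matching code. Sections 5 and 6 treat interleaver design and changes of order. Section 7 gives some numerical values.

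## 2 The Iterative Decoder and Its Noise

We write $\dagger$ for the conjugate transpose, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_{op}$ for the operator norm. A contraction is a matrix with operator norm at most $1$. The constant $C$ and all constants in $O(\cdot)$ are absolute.

The message is $X\in\mathbb C^L$. For $1\le j\le m$, component $j$ has a parity matrix $F_j$ and a permutation interleaver $P_j$. It transmits $H_jX$, where $H_j=(I\otimes F_j)P_j$. Except in Corollary 1, we assume that
$$F_jF_j^\dagger=I. \tag{2.1}$$
For component rates above $1/2$, these are the optimal codes of [2, Corollary 1]. Components may coincide, but each sends its own parity symbols.

The receiver has $\tilde X=X+\eta_0$ and $\tilde Y_j=H_jX+\eta_j$. All noise entries are uncorrelated, with mean $0$ and variance $1$. The decoder starts from $\tilde X$. The step for component $j$ replaces the current estimate $x$ by the minimizer over $z$ of $\|z-x\|^2+\|H_jz-\tilde Y_j\|^2$. An iteration performs the steps $1,\dots,m$. For $m=2$, this is the decoder of [2].

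Since $H_j^\dagger H_j$ is an orthogonal projection, a step changes the error $e$ by
$$e\mapsto A_je+\tfrac12H_j^\dagger\eta_j,\qquad A_j=I-\tfrac12H_j^\dagger H_j.$$
The added term has covariance $\frac14H_j^\dagger H_j=\frac13(I-A_j^2)$. By induction, any run of distinct components acts as
$$e\mapsto Qe+w,\qquad \operatorname{Cov}(w)=\tfrac13(I-QQ^\dagger), \tag{2.2}$$
where $Q$ is the product of their matrices $A_j$.

Take $Q=A_m\cdots A_1$, and put
$$D=(I-QQ^\dagger)^{1/2},\qquad S=I+Q+\cdots+Q^{l-1}.$$
The vector $w$ is the same in every iteration, so the error after $l$ iterations is $Q^l\eta_0+Sw$. Its mean power per symbol is
$$\sigma_l^2=\frac1L\Big(\|Q^l\|^2+\frac13\|SD\|^2\Big). \tag{2.3}$$
In particular, $\sigma_1^2=\frac13+\frac{2}{3L}\|Q\|^2$.

Let $G$ be the generator matrix of the whole code, and $r$ its rate. By the Gauss–Markov theorem, every linear unbiased estimate has error covariance at least $(G^\dagger G)^{-1}$. Since $\operatorname{tr}G^\dagger G=L/r$, it follows that $\sigma_l^2\ge r$.

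Next, the identity $D=(I-Q)SD+Q^lD$ gives $\|D\|\le2\|SD\|+\|Q^l\|$. By the Cauchy–Schwarz inequality,
$$\|D\|^2\le13L\sigma_l^2. \tag{2.4}$$
Also,
$$L(1-\sigma_l^2)\le L-\|Q^l\|^2=\sum_{k<l}\|Q^kD\|^2\le l\|D\|^2.$$
We collect these facts.

**Theorem 1.** *Under (2.1), the decoded noise mean power is given by (2.3). It satisfies*
$$\sigma_1^2\ge\frac13,\qquad \sigma_l^2\ge r,\qquad \sigma_l^2\ge\frac1{13l+1}.$$

The value $1/3$ is thus the limit for a single iteration, approached as $Q\to0$.

One special case will be used repeatedly. Suppose $Q=-t\Pi$, where $0<t<1$ and $\Pi$ is an orthogonal projection with kernel of dimension $d$. Then $\sigma_l^2\le d/(3L)+f_l(t)$, where
$$f_l(t)=t^{2l}+\frac{(1-t)(1-(-t)^l)^2}{3(1+t)}\le t^{2l}+\frac{(1+t^l)^2}{6}\ln\frac1t. \tag{2.5}$$

## 3 A Lower Bound for All Codes and Interleavers

In this section, $T$ is any $L\times L$ contraction. Put
$$D=(I-TT^\dagger)^{1/2},\qquad D_*=(I-T^\dagger T)^{1/2},\qquad S=\sum_{k<l}T^k.$$
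For $0<c\le1$, we seek a lower bound on
$$\Psi=\|T^l\|^2+c\|SD\|^2.$$
We compare $SD$ with a resolvent of $T$. We then change $T$ by a matrix of small rank, after which the resolvent controls the eigenvalues.

We use the following standard results, where $s_i(B)$ are the singular values of $B$ in decreasing order.

- Von Neumann's inequality [13]: $\|g(T)\|_{op}\le\max_{|z|=1}|g(z)|$ for every polynomial $g$.
- Weyl's inequalities [14, Section 3.3]: $\sum|\lambda_i(B)|^p\le\sum s_i(B)^p$ for $p>0$, and $s_{i+q}(B')\le s_i(B)$ if $\operatorname{rank}(B'-B)\le q$.

Let $\tilde T$ be a contraction with eigenvalues $\lambda_i$, and let $h=\operatorname{rank}(\tilde T-T)$. By telescoping, $\tilde T^l-T^l$ has rank at most $q=lh$. If $q<L$, Weyl's inequalities give
$$\sum_i|\lambda_i|^{lp}\le q+\sum_{i=1}^{L-q}s_i(T^l)^p. \tag{3.1}$$

**Step 1: Comparison with a resolvent.**

If $B$ commutes with $T$, then $\|T^jBD\|^2=\|T^jB\|^2-\|T^{j+1}B\|^2$. The left side is nonincreasing in $j$. Summing over $j<k$, and doing the same with adjoints, gives
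$$\|T^kBD\|^2\le\frac{\|B\|^2}k,\qquad \|D_*BT^k\|^2\le\frac{\|B\|^2}k. \tag{3.2}$$

For $1/2\le\beta<1$, define
$$R=R_\beta=(I-\beta T)^{-1},\qquad Z=(T-\beta I)R,\qquad \Phi_\beta=\|RD\|^2.$$
Direct multiplication shows that
$$\Delta:=I-ZZ^\dagger=(1-\beta^2)RD^2R^\dagger,\qquad \Delta_*:=I-Z^\dagger Z=(1-\beta^2)R^\dagger D_*^2R. \tag{3.3}$$
Thus $Z$ is a contraction, and $\operatorname{tr}\Delta=(1-\beta^2)\Phi_\beta$.

Since $I-T^l=(I-T)S$ and $(I-T)R=(I-Z)/(1+\beta)$, we have
$$\|(I-T^l)RD\|\le\frac2{1+\beta}\|SD\|. \tag{3.4}$$
Write $RD=(I+T^l)(I-T^l)RD+T^{2l}RD$, and apply (3.2) with $B=T^lR$ and $k=l$. This gives
$$\sqrt{\Phi_\beta}\le4\|SD\|+\frac{\|T^l\|}{(1-\beta)\sqrt l}. \tag{3.5}$$

To remove the factor $4$, we estimate the cross term on the left of (3.4). Let $l\ge3$, $k=\lfloor l/3\rfloor$ and $j=l-2k\ge k$. The polynomial
$$g(z)=\frac{(z^j-\beta^j)(1-\beta z)}{z-\beta}$$
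has modulus at most $2$ on the unit circle. Hence $T^j=\beta^jI+Zg(T)$ with $\|g(T)\|_{op}\le2$.

The singular value decomposition of $Z$ gives $\Delta Z=\Delta^{1/2}Z\Delta_*^{1/2}$. Therefore
$$\operatorname{tr}(T^l\Delta)=\operatorname{tr}(T^k\Delta T^jT^k)=\beta^j\operatorname{tr}(T^{2k}\Delta)+\operatorname{tr}\big(T^k\Delta^{1/2}\,Z\,\Delta_*^{1/2}T^k\,g(T)\big).$$
By (3.2) and (3.3), both $\|T^k\Delta^{1/2}\|^2$ and $\|\Delta_*^{1/2}T^k\|^2$ are at most $(1-\beta^2)\|R\|^2/k$. Dividing by $1-\beta^2$, we obtain
$$|\operatorname{tr}(T^lRD^2R^\dagger)|\le\beta^k\Phi_\beta+\frac{2\|R\|^2}k.$$
Expanding the square of the left side of (3.4) now yields
$$(1-2\beta^k)\Phi_\beta\le\frac4{(1+\beta)^2}\|SD\|^2+\frac{4\|R_\beta\|^2}k. \tag{3.6}$$

**Step 2: A perturbation of small rank.**

Let $0<\delta\le1/2$. In the singular value decomposition of $Z$, replace by $1$ every singular value $s$ with $1-s^2>\delta$. Call the resulting contraction $\tilde Z$. At most $\operatorname{tr}\Delta/\delta$ singular values have changed.

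Each unchanged value satisfies $-\ln s^2\le(1-s^2)/(1-\delta)$. So the eigenvalues $\mu_i$ of $\tilde Z$ satisfy
$$\sum_i(1-|\mu_i|^2)\le-\ln|\det\tilde Z|^2\le\frac{\operatorname{tr}\Delta}{1-\delta}.$$

Put
$$\tilde T=(\tilde Z+\beta I)(I+\beta\tilde Z)^{-1}=\beta^{-1}I-\beta^{-1}(1-\beta^2)(I+\beta\tilde Z)^{-1}.$$
This is a contraction, by the calculation (3.3) with $-\beta$ in place of $\beta$. The same formula applied to $Z$ returns $T$, so $\tilde T-T$ has the same rank as $\tilde Z-Z$. The eigenvalues $\lambda_i$ of $\tilde T$ obey
$$1-|\mu_i|^2=\frac{(1-\beta^2)(1-|\lambda_i|^2)}{|1-\beta\lambda_i|^2}.$$
Thus, for every $\beta$ and $\delta$, we have a contraction $\tilde T$ with
$$h=\operatorname{rank}(\tilde T-T)\le\frac{2(1-\beta)\Phi_\beta}{\delta},\qquad \sum_i\frac{1-|\lambda_i|^2}{|1-\beta\lambda_i|^2}\le\frac{\Phi_\beta}{1-\delta}. \tag{3.7}$$

**Step 3: The resolvent is bounded on average.**

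Write $\varepsilon=(\ln l)/l$. Our aim is $\Psi\ge cL(\varepsilon/4-O(1/l))$. We may therefore assume that $l$ exceeds an absolute constant and that $\Psi\le cL\varepsilon/4$. Then
$$\|T^l\|^2\le L\varepsilon,\qquad \|SD\|^2\le L\varepsilon.$$
Set $\beta_1=1-l^{-1/2}$ and $\beta_2=1-l^{-1/10}$. By (3.5), both $\Phi_{\beta_1}$ and $\Phi_{\beta_2}$ are at most $25L\varepsilon$. We claim that $\|R_{\beta_2}\|^2=O(L)$.

Apply Step 2 with $\beta_1$ and $\delta=1/2$. Then $h=O(L\varepsilon l^{-1/2})$, and (3.1) with $p=2$ gives
$$\sum_i|\lambda_i|^{2l}=O(Ll^{-1/2}\ln l).$$
Hence all but $O(Ll^{-1/4}\ln l)$ eigenvalues satisfy $|\lambda_i|^{2l}\le l^{-1/4}$, which implies $1-|\lambda_i|^2\ge\varepsilon/5$.

For $|\lambda|\le1$, we have $|1-\beta_2\lambda|\ge l^{-1/10}\ge\beta_1-\beta_2$, and so $|1-\beta_1\lambda|\le2|1-\beta_2\lambda|$. Using (3.7), and treating the exceptional eigenvalues separately, we find
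$$\sum_i\frac{1-|\lambda_i|^2}{|1-\beta_2\lambda_i|^2}=O(L\varepsilon),\qquad \sum_i\frac1{|1-\beta_2\lambda_i|^2}=O(L)+O(Ll^{1/5-1/4}\ln l)=O(L). \tag{3.8}$$

Now let $\beta=\beta_2$. We have
$$R+R^\dagger-I=R(I-\beta^2TT^\dagger)R^\dagger\succeq(1-\beta^2)RR^\dagger.$$
The matrix $R-(I-\beta\tilde T)^{-1}$ has rank at most $h$ and operator norm at most $2/(1-\beta)$. Taking traces therefore gives
$$(1-\beta^2)\|R\|^2\le\sum_i\frac{1-\beta^2|\lambda_i|^2}{|1-\beta\lambda_i|^2}+\frac{4h}{1-\beta}.$$
Since $1-\beta^2|\lambda|^2\le(1-\beta^2)+(1-|\lambda|^2)$, it follows from (3.8) that
$$\|R_{\beta_2}\|^2=O(L+L\varepsilon l^{1/10}+hl^{1/5})=O(L).$$
This proves the claim. Substituting it into (3.6), we obtain
$$\Phi_{\beta_2}\le\|SD\|^2+O(L/l). \tag{3.9}$$

**Step 4: The sharp constant.**

Apply Step 2 to $T$ again, this time with $\beta_2$ and $\delta=1/\ln l$. Now
$$q=lh=O(Ll^{-1/10}\ln^2l)<L/2.$$
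Put $y=\|T^l\|^2/(L-q)$, which lies in $[0,1]$. By (3.1) with $p=2/l$ and the concavity of $x^{1/l}$,
$$\sum_i|\lambda_i|^2\le q+(L-q)y^{1/l}.$$
Since $|1-\beta_2\lambda_i|\le2$, (3.7) gives $\Phi_{\beta_2}\ge(1-\delta)(L-q)(1-y^{1/l})/4$. Together with (3.9), this shows that
$$\Psi\ge c(1-\delta)(L-q)\Big[y+\frac{1-y^{1/l}}4\Big]-O(cL/l).$$

The bracket is at least $\varepsilon/4-\varepsilon^2/8$. Indeed, if $y\le1/l$, then $1-y^{1/l}\ge1-e^{-\varepsilon}\ge\varepsilon-\varepsilon^2/2$. If $y>1/l$, put $x=\ln(1/y)/l\in[0,\varepsilon]$. Then $1-y^{1/l}\ge x-\varepsilon^2/2$ and $y\ge\ln(ly)/l=\varepsilon-x$, which again gives the bound.

Finally, $(\delta+q/L)\varepsilon+\varepsilon^2=O(1/l)$. We have proved our main inequality.

**Theorem 2.** *There is an absolute constant $C$ such that, for every $L\times L$ contraction $T$, every $l\ge1$ and every $0<c\le1$,*
$$\|T^l\|^2+c\,\Big\|\sum_{k<l}T^k(I-TT^\dagger)^{1/2}\Big\|^2\ge cL\,\frac{\ln l-C}{4l}.$$
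*In particular, every turbo code satisfying (2.1) and decoded in a fixed order has*
$$\sigma_l^2\ge\frac{\ln l-C}{12\,l}.$$

Condition (2.1) can be weakened. Suppose only that $\|F_j\|_{op}^2\le s$. Then $A_j=(I+H_j^\dagger H_j)^{-1}$ has eigenvalues in $[1/(1+s),1]$, and the added noise has covariance
$$A_j-A_j^2\succeq\frac{I-A_j^2}{s+2}.$$
Thus (2.3) holds as a lower bound with $1/(s+2)$ in place of $1/3$.

**Corollary 1.** *If $\|F_j\|_{op}^2\le s$ for all $j$ and the decoding order is fixed, then*
$$\sigma_l^2\ge\frac{\ln l-C}{4(s+2)l}.$$

## 4 Turbo Codes That Meet the Bound

Let $l$ be large, and keep $\varepsilon=(\ln l)/l$. Take $L=l+1$, with standard basis $b_0,\dots,b_l$, and put
$$M=\lceil3\pi^2/\varepsilon\rceil,\qquad \theta=\pi/M,\qquad N=\lceil\sqrt M\rceil.$$
Each component has a single parity row. The list begins with $N$ copies of $b_0^\dagger$. Then, for each $i=1,\dots,l$, come the rows
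$$\cos(j\theta)\,b_0^\dagger+\sin(j\theta)\,b_i^\dagger,\qquad j=1,\dots,M, \tag{4.1}$$
followed by $N$ more copies of $b_0^\dagger$. Thus $m=l(M+N)+N$, and the rate is $(1+o(1))/M$.

In the plane of $b_0$ and $b_i$, let $U$ be the rotation by $\theta$, and let $A=\operatorname{diag}(1/2,1)$. Row $j$ of (4.1) has step matrix $U^jAU^{-j}$. Since $U^M=-I$, the product of these $M$ steps is $-B^M$, where
$$B=AU^{-1}=\begin{pmatrix}\frac12\cos\theta&\frac12\sin\theta\\-\sin\theta&\cos\theta\end{pmatrix}.$$
The characteristic polynomial of $B$ is $z^2-\frac32z\cos\theta+\frac12$. Its roots are
$$z_+=1-\tfrac32\theta^2+O(\theta^4),\qquad z_-=\tfrac12+O(\theta^2).$$
The lower right entry of $B^M$ is $t=az_+^M+(1-a)z_-^M$, where $a=(\cos\theta-z_-)/(z_+-z_-)=1+O(\theta^2)$. Hence
$$\ln\frac1t=\frac{3\pi^2}{2M}+O(M^{-2})=\frac\varepsilon2+O(\varepsilon^2),\qquad t^{2l}=O(1/l). \tag{4.2}$$

Let $\Pi$ be the projection onto $b_0^\perp$. A run of $N$ copies of $b_0^\dagger$ has a product within $2^{-N}$ of $\Pi$ in operator norm. Placed between two copies of $\Pi$, the steps (4.1) multiply $b_i$ by $-t$ and fix every other $b_k$ with $k\ge1$. It follows that
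$$\|Q+t\Pi\|_{op}\le(l+1)2^{-N}.$$

Expression (2.3) is a combination of $O(l^2)$ normalized traces, each with at most $2l$ factors $Q$ or $Q^\dagger$. Replacing $Q$ by $-t\Pi$ therefore changes it by $O(l^42^{-N})=o(1/l)$. Now (2.5) and (4.2) give $\sigma_l^2\le\varepsilon/12+O(1/l)$. In view of Theorem 2, the optimum is determined.

**Theorem 3.** *As $l\to\infty$, the infimum of $\sigma_l^2$ over all turbo codes satisfying (2.1) and decoded in a fixed order is*
$$\frac{\ln l+O(1)}{12\,l}.$$
*The code above has this noise power, with block length $l+1$, at most two nonzero entries in each parity row, and rate $r=(4/\pi^2+o(1))\sigma_l^2$.*

By Theorem 1, no code with the same noise power has rate above $\sigma_l^2$. Inverting the bounds gives the number of iterations needed for a target noise power.

**Corollary 2.** *In the same class of codes, the least number of iterations with which noise power $\tau$ can be reached is*
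$$(1+o(1))\frac{\ln(1/\tau)}{12\,\tau}\qquad\text{as }\tau\to0.$$

## 5 Interleaver Design for Single Parity Check Codes

Section 4 used freely chosen parity coefficients. We now fix $K\ge2$ and require every component to be
$$F=(1,\dots,1)/\sqrt K. \tag{5.1}$$
Only $L$, $m$ and the permutations may be chosen. Let $\sigma_{l,K}^2$ be the infimum of $\sigma_l^2$ over these choices.

Since $\|D\|^2=L-\|Q\|^2\ge L-\|A_1\|^2=3L/(4K)$, inequality (2.4) gives $\sigma_{l,K}^2\ge3/(52K)$. We next construct interleavers that match this bound and Theorem 2 together.

**Projections from interleavers.**

A component is now a partition of the coordinates into sets of size $K$. Its kernel consists of the vectors with zero sum on every set. Call a subspace $V$ *admissible* if it is the common kernel of a nonempty family of such partitions.

The product of the corresponding matrices $A_j$ fixes $V$ and preserves $V^\perp$. It has norm less than $1$ on $V^\perp$, because $\|A_jx\|=\|x\|$ only when $A_jx=x$. Its powers thus converge to the orthogonal projection $\Pi_V$.

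A long run of copies of this family will be called a *stage* for $V$. Since (2.3) is continuous in $Q$, we may compute infima as if every stage had product exactly $\Pi_V$.

We also use a simple exchange argument. If a family contains two partitions that differ by exchanging two coordinates between different sets, those coordinates are equal on its common kernel.

**A cell that holds a rotating line.**

A *cell* consists of two coordinates $x,y$ and five classes of further coordinates, labelled $u,\bar u,v,\bar v,o$. Its base partition has the following $2K+4$ sets, where exponents count coordinates of a class:

- the two sets $\{x,u^{K-1}\}$ and $\{y,v^{K-1}\}$;
- $K$ sets $\{u,\bar u,o^{K-2}\}$ and $K$ sets $\{v,\bar v,o^{K-2}\}$;
- two sets $\{o^K\}$.

Include also every partition obtained from this one by exchanging two coordinates of the same class. Each class meets at least two sets, so vectors in the common kernel are constant on each class. The kernel is therefore given exactly by
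$$o=0,\qquad \bar u=-u=\frac{x}{K-1},\qquad \bar v=-v=\frac{y}{K-1}.$$
This is a plane. It has an orthonormal basis $f,g$, where $f$ has $(x,y)=(\kappa,0)$, $g$ has $(x,y)=(0,\kappa)$, $\kappa>0$, and
$$\kappa^2=\Big(1+\frac{3K-1}{(K-1)^2}\Big)^{-1}=\frac{(K-1)^2}{K^2+K}\ge1-\frac3K.$$

For $0\le p\le K$, form one more partition. Keep the two sets containing $x$ and $y$, and rearrange the other coordinates into:

- the two sets $\{u^p,\bar v^{K-p}\}$ and $\{\bar u^p,v^{K-p}\}$;
- $K-p$ sets $\{u,\bar u,o^{K-2}\}$ and $p$ sets $\{v,\bar v,o^{K-2}\}$;
- $K$ sets $\{o^K\}$.

On the plane, this partition imposes exactly $px=(K-p)y$. Adding it to the family leaves the line spanned by $\cos\theta_p\,f+\sin\theta_p\,g$, where
$$\theta_p=\arctan\frac p{K-p},\qquad \theta_K=\frac\pi2.$$
Interchanging $v$ and $\bar v$ in its two mixed sets gives the angle $-\theta_p$. Differentiation in $p$ shows that $0<\theta_{p+1}-\theta_p\le2/K$.

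**The interleavers.**

Let $b=K(K(2K+4)-1)$. Divide the coordinates into $b$ data blocks $B_1,\dots,B_b$ of size $K$ and a pool of size $b$. Thus $L=b(K+1)$. Let $N_i$ be the space of zero sum vectors supported on $B_i$, and put
$$V_*=N_1\oplus\cdots\oplus N_b.$$
This space has codimension $2b$. It is admissible: use the sets $B_i$ together with all partitions of the pool.

The pool is exactly large enough to complete the $K$ coordinates $x\in B_i$ to $K$ disjoint cells, with basis vectors $f_x,g_x$. Use the above partitions on these cells, and retain the sets $B_k$ for $k\ne i$. This shows that
$$V_i(\theta)=\bigoplus_{k\ne i}N_k\ \oplus\ \operatorname{span}\{\cos\theta\,f_x+\sin\theta\,g_x:x\in B_i\}$$
is admissible whenever $\theta\equiv\pm\theta_p\pmod\pi$.

Consider a stage for $V_*$, followed by stages for $V_i(\theta)$ with
$$\theta=\theta_0,\theta_1,\dots,\theta_K,\ \pi-\theta_{K-1},\dots,\pi-\theta_0,$$
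and then another stage for $V_*$. Their product fixes $N_k$ for $k\ne i$.

A vector $a\in N_i$ first becomes $\kappa\sum_xa_xf_x$. It is then carried through the angle $\pi$, being multiplied by the cosine of each angle increment $\omega$. The last projection contributes another factor $\kappa$. The result is $-\gamma a$, where
$$1>\gamma=\kappa^2\prod\cos\omega,\qquad \prod\cos\omega\ge1-\frac12\sum\omega^2\ge1-\frac\pi K.$$
Doing this for $i=1,\dots,b$ gives the product $-\gamma\Pi_{V_*}$.

Suppose $K\ge14$. Then $\gamma\ge1-7/K\ge1/2$, so $\ln(1/\gamma)\le14/K$. Let the code consist of $n$ copies of this whole list, where $n$ is the least positive odd integer for which $t=\gamma^n$ satisfies $t^{2l}\le1/l$. Then
$$Q=-t\Pi_{V_*},\qquad \ln\frac1t\le\frac{\ln l}{2l}+\frac{28}K,$$
and (2.5) gives $\sigma_l^2\le(\ln l)/(12l)+O(1/l+1/K)$.

For $K<14$, a single stage for $V_*$ gives noise power at most $1$, which satisfies the same bound. Combining this with Theorems 1 and 2 proves the next result.

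**Theorem 4.** *For all $K\ge2$ and $l\ge1$, with components (5.1), permutation interleavers, a fixed decoding order and unrestricted $L$ and $m$,*
$$\max\Big\{\frac{\ln l-C}{12l},\ \frac1{13l+1},\ \frac3{52K}\Big\}\le\sigma_{l,K}^2\le\frac{\ln l}{12l}+O\Big(\frac1l+\frac1K\Big).$$
*Thus $\sigma_{l,K}^2$ is within absolute constant factors of $1/K+(1+\ln l)/l$. For $K\ge l$, it equals $(\ln l+O(1))/(12l)$.*

## 6 Changing the Decoding Order

We now allow the second iteration to visit the components in a different order. Each component is still used exactly once per iteration. The idea is to replace the error in the first iteration by a copy of certain parity noise, and to subtract that same noise in the second.

We keep the coordinates and subspaces of Section 5, and we never change the order within a stage. By (2.2), the final noise power depends continuously on the products of the stages. We may therefore take a stage for $V$ to act as
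$$e\mapsto\Pi_Ve+\xi,\qquad \operatorname{Cov}(\xi)=\tfrac13(I-\Pi_V).$$
In particular, $\xi\perp V$. Different stages have uncorrelated noises, and each stage has the same noise in both iterations.

Both iterations begin with a stage for $V_*$ and then treat $B_1,\dots,B_b$ in turn. Put $p_0=\lfloor K/2\rfloor$, so that $\theta_{p_0}=\pi/4+O(1/K)$. Block $i$ has one stage for each of the angles $-\theta_{p_0},\dots,-\theta_1,0,\theta_1,\dots,\theta_K$, and one for $V_*$. Their orders are as follows.

- **First iteration:** the negative angles in any order; then $0$; then $\theta_K,\dots,\theta_1$; then $V_*$.
- **Second iteration:** the $\theta_p$ with odd $p$, increasing; the $\theta_p$ with even $p>0$, decreasing; then $0$; then $-\theta_{p_0},\dots,-\theta_1$; then $V_*$.

Fix $i$, and let $a\in\mathbb C^K$ be the component of the error in $N_i$. Stages for $V_*$ and stages of other blocks do not change $a$.

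After a stage for $V_i(\theta)$, let $\alpha,\nu\in\mathbb C^K$ be the coordinates of the error along the vectors
$$\cos\theta\,f_x+\sin\theta\,g_x\qquad\text{and}\qquad-\sin\theta\,f_x+\cos\theta\,g_x,$$
respectively. The vector $\nu$ comes only from the noise of that stage, and has covariance $I/3$. A following stage at angle $\theta+\omega$ produces
$$\alpha'=\alpha\cos\omega+\nu\sin\omega. \tag{6.1}$$

Write $\alpha\approx\alpha'$ when $\mathrm E\|\alpha-\alpha'\|^2=O(1)$. The following three estimates apply to starting vectors of mean square norm $O(K)$.

1. *A slow walk preserves $\alpha$ up to $\approx$.* Consider $O(K)$ moves between distinct stages, each with $|\omega|\le4/K$. By (6.1), the initial $\alpha$ is multiplied by $1-O(1/K)$. The added noises are mutually uncorrelated, with total mean square at most $\frac K3\sum\omega^2=O(1)$.

2. *Passing from $V_i(\pm\theta_1)$ to $V_*$ gives $a\approx\Pi_0\alpha$,* where $\Pi_0$ projects $\mathbb C^K$ onto the zero sum vectors. Before this move, the error on $B_i$ is $\kappa\cos\theta_1\,\alpha$ plus noise of mean square $\frac K3(1-\kappa^2\cos^2\theta_1)=O(1)$.

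3. *Passing from $V_*$ to $V_i(\theta_1)$ gives $\alpha\approx a$.* Here $\alpha$ is $\kappa\cos\theta_1\,a$ plus noise of mean square $\frac K3\big(1-\kappa^2\cos^2\theta_1\,(1-1/K)\big)=O(1)$.

Let $\nu_0$ be the vector $\nu$ of the stage at angle $0$. In the first iteration, the move from $0$ to $\theta_K=\pi/2$ gives $\alpha=\nu_0$ exactly, whatever the earlier error was. Estimates 1 and 2 then give $a\approx\Pi_0\nu_0\approx\nu_0$.

In the second iteration, estimates 3 and 1 show that $\alpha\approx\nu_0$ at the stage with angle $0$. That stage again has $\nu=\nu_0$. The move to $-\theta_{p_0}$ therefore gives
$$\alpha\approx(\cos\theta_{p_0}-\sin\theta_{p_0})\nu_0\approx0.$$
By estimates 1 and 2, the final value of $a$ has mean square $O(1)$.

Summing over the blocks, the final error has mean square $O(b)$ in $V_*$. In $V_*^\perp$, it has mean square $2b/3$. Dividing by $L=b(K+1)$ completes the proof of the last result.

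**Theorem 5.** *For every $K\ge2$, there are a turbo code with components (5.1) and permutation interleavers, and two orders of its components, such that one iteration in each order gives decoded noise mean power $O(1/K)$.*

The number two is minimal for reaching noise power below $1/3$, since $\sigma_1^2\ge1/3$ in every order. With the same order used twice, every code satisfying (2.1) has $\sigma_2^2\ge1/27$.

## 7 Numerical Examples

The two examples in [2] have rates $1/2$ and $3/5$. By Theorem 1, their noise powers are at least $1/2$ and $3/5$, for every interleaver and every number of iterations. The curves in [2] that approach $1/3$ therefore cannot describe the decoder specified there.

With many components, much smaller values occur after only a few iterations. In (4.1), use any angles increasing from $0$ to $\pi$, with increments at most $\pi/2$, and repeat every row many times. In the limit $Q=-t\Pi$, where $t$ is the product of the cosines of the increments. By continuity, every $t\in(0,1)$ occurs. Letting $L$ grow shows that the infimum in Theorem 3 is at most $f_l(t)$.

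The following values are evaluations of the formulas, not simulations.

| $l$ | lower bound $1/(13l+1)$ | $t$ | upper bound $f_l(t)$ |
|---|---|---|---|
| 2 | 0.037 | 0.45 | 0.122 |
| 10 | 0.0076 | 0.8 | 0.0411 |
| 100 | 0.00076 | 0.965 | 0.0065 |

## 8 Conclusion

For components with orthonormal parity rows, one third is the best noise power of a single iteration of the decoder of [2]. With $l$ iterations in a fixed order and unrestricted code size, the best value is $(\ln l+O(1))/(12l)$. The designs that reach it keep the decoded noise strongly correlated with the parity noise and reverse its sign in each iteration. Permutation interleavers can create this correlation from single parity check codes. A change of order allows two iterations to give an arbitrarily small noise power as the component length grows.

We have not determined the $O(1)$ term in Theorem 3 or the best constant multiplying $1/K$ in Theorem 4. We also do not know how few components suffice in Theorems 4 and 5.
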